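\documentclass[aps,prx,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\cE}{\mathcal E}
\newcommand{\PH}{P_{\rm H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Adaptive testing between quantum ensembles\\ and the bottleneck diameter of state designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum ensemble is an unordered collection of states, and an experimenter can often choose which of its labels to query. We ask how well two ensembles can be distinguished when each choice may depend on earlier measurement results. For finite uniform pure-state ensembles, we determine the minimum error up to an additive constant in the number of queries. The exponent is a bottleneck matching distance, whereas random or preselected queries give averaged matching distances. We then find the exact supremum of this exponent over pairs of $t$-designs, for every $t$ and every dimension $d$. It is given by a zero of a Jacobi polynomial, equals $\log(d+1)$ for $t=2$, and always exceeds the limit for random sampling. Equivalently, we determine the $\infty$-Wasserstein diameter of the set of $t$-designs. One qubit of quantum memory attains the optimal exponent for every pair of ensembles, while a tester without quantum memory can lose nearly half of it.
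\end{abstract}

\maketitle

Ensembles of quantum states describe state designs~\cite{AE}, optical signal constellations~\cite{Helstrom}, and the outputs of quantum generative models~\cite{YLCZ}. Their labels tell an observer when the same state has been prepared twice, but do not tell which state it is. Yao and Zhuang~\cite{YZ} formulated hypothesis testing for such label-invariant objects. For randomly sampled uniform pure-state ensembles, they showed that the error exponent is set by the best average fidelity of a matching between the two ensembles. For $t$-designs in fixed dimension, they found that the largest exponent is of order $t^{-2}$.

In many settings the label is an input, for instance a circuit seed or a data point to be embedded in a quantum state~\cite{SK}. Reference~\cite{YZ} mentions this controlled access and proposes to optimize over the pattern of queries. A tester can also measure first and choose the next label afterwards. This is a problem of active hypothesis testing~\cite{Chernoff}, with $N!$ hidden labelings under each hypothesis.

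Earlier results do not determine its exponent. Between two classical-quantum channels, adaptivity gives no gain~\cite{SHW}. Among several quantum states, the hardest pair sets the exponent~\cite{Li}, and sharp one-shot versions are now known~\cite{CL,LL}. With several hypotheses and a choice of inputs, however, different pairs call for different inputs. Even classically, adaptivity then helps, and the bounds of Ref.~\cite{NAV} on the optimal exponent do not match in general.

In this work, we solve the adaptive problem for pure-state ensembles. The average over a matching is replaced by its worst edge. This raises a geometric question: how far apart can two $t$-designs be in the bottleneck sense? We answer it exactly for all $d$ and $t$. We also show that one qubit of quantum memory is sufficient, and in general necessary, for the optimal exponent.

{\em Controlled access to an ensemble.---}
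Let $\cE_0\ne\cE_1$ be uniform ensembles, where $\cE_h$ consists of $N$ distinct pure states $\psi^{(h)}_1,\dots,\psi^{(h)}_N$ and has prior $\eta_h>0$. Under hypothesis $H_h$, a hidden permutation $\sigma\in S_N$ is drawn uniformly once. A query to label $\ell$ then returns a fresh copy of $\theta_\ell=\psi^{(h)}_{\sigma(\ell)}$. We call $\theta=(\theta_1,\dots,\theta_N)$ an assignment, and write $\Theta_h$ for the set of assignments possible under $H_h$.

The tester makes $M$ queries with classical labels and may process the returned systems jointly. A nonadaptive tester fixes all labels in advance. An adaptive tester may base each label on earlier measurement outcomes. We write $P^{(M)}_{\rm na}$ and $P^{(M)}_{\rm ad}$ for the minimum Bayes errors, and $E_{\rm na}$ and $E_{\rm ad}$ for the limits of $-M^{-1}\log P^{(M)}$.

With $F_{ij}=|\langle\psi^{(0)}_i|\psi^{(1)}_j\rangle|^2$, define
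\begin{align}
F_\star&=\max_{\pi\in S_N}\frac1N\sum_iF_{i\pi(i)},\notag\\
F_{\rm g}&=\max_{\pi\in S_N}\Big(\prod_iF_{i\pi(i)}\Big)^{1/N},\notag\\
F_\infty&=\max_{\pi\in S_N}\min_iF_{i\pi(i)} .
\end{align}
The random-access exponent is $E=-\log F_\star$~\cite{YZ}. The quantity $\arccos\sqrt{F_\infty}$ is the bottleneck, or $\infty$-Wasserstein, distance between the ensembles in the Fubini--Study metric.

{\em Optimal error under controlled access.---}
Two pure states of fidelity $x$ have the Helstrom error~\cite{Helstrom}
\begin{equation}
\PH(x)=\tfrac12\big[1-\sqrt{1-4\eta_0\eta_1x}\big].
\end{equation}
Let $s<1$ be the largest overlap $|\langle\psi|\phi\rangle|$ between distinct states in $\cE_0\cup\cE_1$. Fix an integer $k\ge1$ with $s^k\le1/(3N^2)$. We have the following (see Appendix~\ref{app:access} for a proof).

\begin{theorem}[Minimum error under controlled access]\label{thm:access}
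For every $M>(k+1)N$,
\begin{align}
\PH(F_\infty^M)&\le P^{(M)}_{\rm ad}\le\PH(F_\infty^{M-kN}),\label{eq:ad}\\
\PH(F_{\rm g}^M)&\le P^{(M)}_{\rm na}\le\PH(F_{\rm g}^{M-(k+1)N}).\label{eq:na}
\end{align}
The lower bounds hold for all $M\ge1$. In particular,
\[
E_{\rm ad}=-\log F_\infty,\qquad E_{\rm na}=-\log F_{\rm g}.
\]
\end{theorem}

The three access models thus correspond to the arithmetic mean, the geometric mean and the minimum, and $E\le E_{\rm na}\le E_{\rm ad}\le NE_{\rm na}$.

The optimal exponent needs only one adaptive decision. The tester queries each label $k$ times and makes a joint measurement that leaves at most two candidate assignments, with no possibility of error. All remaining queries go to the label that best separates those two.

The first stage relies on the conclusive exclusion of nonorthogonal states~\cite{CFS,PBR,Roy}. We use the list-of-two measurement of Dalai, Girardi and Lami~\cite{DGL}; see also Ref.~\cite{JLRS}. Classical distributions with a common support admit no such measurement.

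As an example, test a coherent-state constellation $\{\ket{\alpha_i}\}$ against its attenuated copy $\{\ket{\lambda\alpha_i}\}$, with $0<\lambda<1$. Here $-\log F_{ij}=|\alpha_i-\lambda\alpha_j|^2$. The identity matching is optimal for $F_{\rm g}$ by the Cauchy--Schwarz inequality, and for $F_\infty$ by considering the brightest signal. Hence
\[
E_{\rm na}=\frac{(1-\lambda)^2}{N}\sum_i|\alpha_i|^2,\quad
E_{\rm ad}=(1-\lambda)^2\max_i|\alpha_i|^2 .
\]
The adaptive gain equals the peak-to-average power ratio.

The result extends to generic mixed states of rank at most half the dimension. Write $\xi(\rho,\rho')=-\log\inf_{0<u<1}\Tr\rho^u\rho'^{1-u}$ for the quantum Chernoff distance~\cite{Aud} (see Appendix~\ref{app:access} for a proof).

\begin{corollary}[Mixed components]\label{cor:mixed}
Let the components $\rho^{(h)}_i$ be finite-dimensional density operators. Suppose that any two of them are equal or have supports that intersect only in zero. Then
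\[
E_{\rm ad}=\min_{\pi\in S_N}\max_i\xi\big(\rho^{(0)}_i,\rho^{(1)}_{\pi(i)}\big).
\]
\end{corollary}

{\em Adaptive testing between state designs.---}
A $t$-design on $\mathbb C^d$ is an ensemble whose $t$-th moment operator equals that of Haar-random states. Under random access, two $t$-designs of equal size obey $E\le-\log x_{\max}$~\cite{YZ}. Here $x_{\max}$ is the largest zero of the Jacobi polynomial $P^{(d-2,1-b)}_{n+b}(2x-1)$, where
\[
t=2n+b,\qquad b\in\{0,1\}.
\]
That bound controls an average and places no limit on the worst matched pair. Covering-radius bounds~\cite{FL} give each state a nearby partner, but the partners need not be distinct. Our main result determines the bottleneck exactly (see Appendix~\ref{app:design} for a proof).

\begin{theorem}[Bottleneck diameter of $t$-designs]\label{thm:design}
Let $d\ge2$ and $t\ge1$, and let $z_{d,t}$ be the largest zero of
\[
x^b\,P^{(d-1,b)}_n(2x-1).
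\]
Any two uniform pure-state $t$-designs of equal size on $\mathbb C^d$ have a perfect matching in which every fidelity exceeds $z_{d,t}$. No larger number has this property. Consequently,
\begin{equation}
\sup E_{\rm ad}=-\log z_{d,t},
\end{equation}
where the supremum runs over all such pairs of all finite sizes.
\end{theorem}

The supremum is infinite for $t=1$. It equals $\log(d+1)$ for $t=2$ and $\log(1+d/2)$ for $t=3$. For fixed $d$, the asymptotics of Jacobi zeros~\cite{Szego} give
\begin{equation}
\sup E_{\rm ad}=\frac{j_{d-1,1}^2+o(1)}{t^2},
\end{equation}
where $j_{\nu,1}$ is the first positive zero of the Bessel function $J_\nu$.

Appendix~\ref{app:design} also shows that $z_{d,t}<x_{\max}$. Adaptive queries therefore exceed the random-access limit for every $d$ and $t$, as illustrated in Table~\ref{tab}. They do not change the power of $t$: by Eq.~\eqref{eq:ad}, every adaptive test between two $t$-designs has error at least $\PH(z_{d,t}^M)$.

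\begin{table}[t]
\caption{Error exponents between qubit $t$-designs. The middle column is the upper bound of Ref.~\cite{YZ}. The last column is the exact supremum from Theorem~\ref{thm:design}.}\label{tab}
\begin{ruledtabular}
\begin{tabular}{ccc}
$t$&random access&adaptive access\\\hline
1&0.693&$\infty$\\
2&0.405&1.099\\
3&0.237&0.693\\
4&0.168&0.439\\
5&0.120&0.324\\
large&$5.78/t^2$&$14.68/t^2$
\end{tabular}
\end{ruledtabular}
\end{table}

The proof turns the two designs into two measurements on one auxiliary quantum system. We choose its state so that the Margenau--Hill quasiprobability~\cite{MH} of a pair of outcomes is nonpositive whenever their fidelity is at most $z_{d,t}$. A variance inequality then gives Hall's condition for a matching. The polynomial that appears is one of Levenshtein's~\cite{Lev}, and the passage from amplitudes to a coupling is similar in spirit to Aaronson's max-flow argument~\cite{Aaronson}.

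When a tight design exists, $z_{d,t}$ is its nearest-neighbor fidelity~\cite{Hoggar}. The theorem is sharp whether or not one exists.

The argument also applies on the real sphere $S^D$. Borda and Cuenin~\cite{BC} proved that a spherical $t$-design lies within $14D\max\{D\log(100D),p\}/t$ of the uniform measure in the Wasserstein metric $W_p$, for $p<\infty$. We obtain the endpoint $p=\infty$, and hence a bound uniform in $p$ (see Appendix~\ref{app:design} for a proof).

\begin{corollary}[Spherical designs]\label{cor:sphere}
Let $D,t\ge2$, and let $\zeta$ be the largest zero of $P^{(D/2,D/2-1)}_{\lfloor t/2\rfloor}$. If probability measures $\mu,\nu$ on $S^D$ agree with the uniform measure on polynomials of degree at most $t$, then
\[
W_\infty(\mu,\nu)\le\arccos\zeta=\frac{2j_{D/2,1}+o(1)}{t}.
\]
For even $t$, the bound $\arccos\zeta$ is best possible.
\end{corollary}

{\em The role of quantum memory.---}
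The first stage of our test measures $kN$ systems jointly. This might seem avoidable, since single-copy measurements with feedback attain the optimal exponent among finitely many pure states~\cite{NGT}. To decide the matter, we restrict the quantum system that the tester keeps between queries. Classical records remain unlimited, and each new sample may be processed jointly with the memory (see Appendix~\ref{app:memory} for a proof).

\begin{theorem}[One qubit of memory]\label{thm:memory}
(i) For every pair of uniform pure-state ensembles there is a constant $M_1$ such that, for $M>M_1$, a tester with one qubit of memory has error at most $F_\infty^{M-M_1}$.

(ii) For every odd $N\ge3$ and every $\varepsilon>0$, there are qubit ensembles of size $N$, with $0<E_{\rm ad}<\infty$, on which adaptive testers without quantum memory have exponent at most
\[
\Big(\frac{N+1}{2N}+\varepsilon\Big)E_{\rm ad}.
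\]
\end{theorem}

In part (i), the qubit gathers amplitude from successive samples, an idea related to Ref.~\cite{BCZ}. It is used only during the first $M_1$ queries. A bounded amount of coherent processing can therefore nearly double the exponent of an arbitrarily long experiment.

{\em Discussions.---}
Adaptive ensemble testing gives an operational meaning to the $\infty$-Wasserstein distance, and its extremal value on state designs can be computed exactly. The rate is also stable under noise. If every state is perturbed by at most $\varepsilon$ in trace distance, an exponent approaching $-\log F_\infty$ as $\varepsilon\to0$ remains achievable (Appendix~\ref{app:access}).

Several questions remain open. The overhead $kN$ depends on the size and spacing of the ensembles, so Theorem~\ref{thm:access} does not determine the number of queries needed for a constant error. We have not found the adaptive exponent for general full-rank components, or the exact supremum of the random-access exponent over designs.

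\clearpage
\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{thm:access} and Corollary~\ref{cor:mixed}}\label{app:access}

We use a standard conversion between pairs of pure states. If $|\langle u_0|u_1\rangle|\le|\langle v_0|v_1\rangle|$, one channel maps $u_h$ to $v_h$ for both $h$. To construct it, choose unit vectors $e_h$ with $\langle u_0|u_1\rangle=\langle v_0|v_1\rangle\langle e_0|e_1\rangle$, apply an isometry with $u_h\mapsto v_h\otimes e_h$, and discard the second factor.

The next lemma is the construction of Ref.~\cite{DGL}, written in block form to cover Corollary~\ref{cor:mixed}. For mixed components, $s<1$ denotes the largest norm $\|PP'\|$, where $P,P'$ are the support projectors of distinct components.

\begin{lemma}\label{lem:list}
Given $k$ copies from every label, there is a measurement whose outcome is a list of at most two assignments that contains the true assignment with probability one.
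\end{lemma}

\begin{proof}
For $\theta\in\Theta_0\cup\Theta_1$, let $V_\theta$ be an isometry onto the support of $\bigotimes_\ell\theta_\ell^{\otimes k}$. Let $V$ be the block row with entries $V_\theta$, and put $G=V^\dagger V$. Its blocks satisfy $G_{\theta\theta}=I$, and $\|G_{\theta\theta'}\|\le s^{km}$ if $\theta$ and $\theta'$ differ at $m$ labels. Each label has at most $2N$ possible states, so
\[
r_\theta:=\sum_{\theta'\ne\theta}\|G_{\theta\theta'}\|\le(1+2Ns^k)^N-1\le e^{2/3}-1<1 .
\]
For each list $L$, define a positive semidefinite matrix $G_L$, supported on the blocks indexed by $L$, by
\[
G_{\{\theta\}}=(1-r_\theta)I,\qquad
G_{\{\theta,\theta'\}}=\begin{pmatrix}\|G_{\theta\theta'}\|I&G_{\theta\theta'}\\G_{\theta'\theta}&\|G_{\theta\theta'}\|I\end{pmatrix}.
\]
Then $G=\sum_LG_L$, which is positive definite. The positive operators $\Lambda_L=VG^{-1}G_LG^{-1}V^\dagger$ sum to the projector onto the range of $V$, so they define a measurement there. Since $V^\dagger\Lambda_LV=G_L$, we have $V_\theta^\dagger\Lambda_LV_\theta=0$ whenever $\theta\notin L$.
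\end{proof}

\paragraph{\textbf{Upper bounds on the error.}}
Apply Lemma~\ref{lem:list}. If the list lies in a single $\Theta_h$, answer $h$, which is certainly correct. Otherwise the list is $\{\theta,\theta'\}$ with $\theta\in\Theta_0$ and $\theta'\in\Theta_1$, and the pairs $(\theta_\ell,\theta'_\ell)$ form a matching between the ensembles.

By the definition of $F_\infty$, some label has $|\langle\theta_\ell|\theta'_\ell\rangle|^2\le F_\infty$. The adaptive tester queries it $M-kN$ times. The two possible resulting states have fidelity at most $x=F_\infty^{M-kN}$. Convert them to a fixed pair of fidelity $x$ and apply the Helstrom measurement for priors $\eta_0,\eta_1$. The two conditional error probabilities do not depend on the list, so the total error is at most $\PH(x)$.

The nonadaptive tester instead queries every label $r=\lfloor M/N\rfloor-k$ further times. On these copies the two candidates have fidelity at most $F_{\rm g}^{Nr}\le F_{\rm g}^{M-(k+1)N}$. The same argument gives the upper bound in Eq.~\eqref{eq:na}.

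\paragraph{\textbf{Lower bounds on the error.}}
Fix $\pi\in S_N$ and draw $\sigma$ uniformly. Use the labeling $\sigma$ under $H_0$ and $\pi\sigma$ under $H_1$. Both are uniform, so this is the original experiment. Revealing $\sigma$ to the tester cannot increase the minimum error.

For an adaptive tester, choose $\pi$ to attain $F_\infty$. Given $\sigma$, every label returns one of two known states with fidelity at least $F_\infty$. Each query can thus be simulated from one copy of a fixed pair of fidelity $F_\infty$. The whole strategy becomes a measurement on $M$ copies of that pair, and its error is at least $\PH(F_\infty^M)$.

For a nonadaptive tester, choose $\pi$ to attain $F_{\rm g}$, which we may assume positive. Condition on the tester's randomness, and let label $\ell$ be queried $m_\ell$ times. Given $\sigma$, the logarithm of the fidelity is $\sum_\ell m_\ell\log F_{\sigma(\ell),\pi\sigma(\ell)}$. Its mean over $\sigma$ is $M\log F_{\rm g}$. The function $u\mapsto\PH(e^u)$ is convex, because $\PH$ is convex and increasing. Jensen's inequality completes the proof of Theorem~\ref{thm:access}. \hfill$\square$

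\paragraph{\textbf{Proof of Corollary~\ref{cor:mixed}.}}
Let $\xi_\infty$ denote the claimed exponent. If Lemma~\ref{lem:list} returns one assignment from each hypothesis, some label has $\xi(\theta_\ell,\theta'_\ell)\ge\xi_\infty$. There are finitely many lists, so the quantum Chernoff bound~\cite{Aud} gives $E_{\rm ad}\ge\xi_\infty$.

For the converse, reveal $\sigma$ as above, with $\pi$ optimal. It remains to distinguish two known classical-quantum channels $\ell\mapsto\theta_\ell$ and $\ell\mapsto\theta'_\ell$. Their optimal exponent over adaptive strategies with quantum memory is $\max_\ell\xi(\theta_\ell,\theta'_\ell)$~\cite{SHW}, which equals $\xi_\infty$. \hfill$\square$

\paragraph{\textbf{Stability under noise.}}
Suppose every pure component is replaced by a state within trace distance $\varepsilon$. The measurement of Lemma~\ref{lem:list} now misses the true assignment with probability at most $kN\varepsilon$. Fix $\delta\in(0,1)$, repeat that measurement $r=\lfloor\delta M/(kN)\rfloor$ times, and keep the assignments that appear on more than $2r/3$ lists.

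At most two assignments are kept. The true one is lost with probability at most $2^r(kN\varepsilon)^{r/3}$, whose exponent diverges as $\varepsilon\to0$. If the two belong to different hypotheses, measure the projector onto $\theta_\ell$ on all remaining queries, at the label $\ell$ chosen above. The outcome probabilities are at least $1-\varepsilon$ and at most $F_\infty+\varepsilon$, respectively. The Bernoulli Chernoff exponent of these two values tends to $-\log F_\infty$. Let $\varepsilon\to0$ and then $\delta\to0$.

\section{Proof of Theorem~\ref{thm:design} and Corollary~\ref{cor:sphere}}\label{app:design}

Write $z=z_{d,t}$ and $F(\psi,\phi)=|\langle\psi|\phi\rangle|^2$. In this appendix a $t$-design may be any probability measure on pure states with the Haar $t$-th moment. It integrates exactly every polynomial that is homogeneous of degree $t$ in both $\psi$ and $\bar\psi$. For Haar-random $\psi$ and fixed $\phi$, the fidelity has the law
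\[
\lambda(dx)=(d-1)(1-x)^{d-2}\,dx .
\]

\subsection{Existence of the matching}

\begin{lemma}\label{lem:hall}
Let $\mu,\nu$ be $t$-designs, and let $A,B$ be Borel sets of states with $F\le z$ on $A\times B$. Then $\mu(A)+\nu(B)\le1$.
\end{lemma}

\begin{proof}
If $t=1$, then $z=0$ and the sets span orthogonal subspaces. The first-moment identity gives $\mu(A)\le\dim(\operatorname{span}A)/d$, and likewise for $B$, which proves the claim. Assume now that $n\ge1$.

\emph{The auxiliary system.} Let $\mathcal V_m$ be the space of functions on the unit sphere of $\mathbb C^d$ given by polynomials homogeneous of degree $m+b$ in $\psi$ and degree $m$ in $\bar\psi$. Give it the Haar $L^2$ inner product. Multiplication by $\langle\psi|\psi\rangle=1$ shows that $\mathcal V_m\subset\mathcal V_{m+1}$.

Let $v^m_\phi\in\mathcal V_m$ be the reproducing vector, defined by $\langle v^m_\phi|g\rangle=g(\phi)$ for all $g\in\mathcal V_m$. It is invariant under the unitaries that fix $\phi$, so
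\[
v^m_\phi(\psi)=\langle\phi|\psi\rangle^b\,Q_m\big(F(\psi,\phi)\big)
\]
for a polynomial $Q_m$ of degree at most $m$. For any polynomial $r$ of degree less than $m$, the function $\langle\phi|\psi\rangle^b(1-F)r(F)$ lies in $\mathcal V_m$ and vanishes at $\phi$. Hence $Q_m$ is orthogonal to all such $r$ for the weight $x^b(1-x)^{d-1}$ on $[0,1]$. Also $Q_m(1)=\|v^m_\phi\|^2>0$. Thus $Q_m$ is a positive multiple of $P^{(d-1,b)}_m(2x-1)$, and $z$ is the largest zero of $Q_n$.

We work in $\mathcal V_n$. Put $v_\phi=v^n_\phi$, and let $R_m$ be the projector onto $\mathcal V_m$ for $m\le n$. Since $R_mv_\phi=v^m_\phi$,
\begin{equation}\label{eq:kernel}
\langle v_\psi|R_m|v_\phi\rangle=\langle\phi|\psi\rangle^b\,Q_m(F).
\end{equation}
For $g,g'\in\mathcal V_n$, the product $\bar gg'$ has degree $2n+b=t$ in both $\psi$ and $\bar\psi$. Each design therefore defines a measurement on $\mathcal V_n$:
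\begin{equation}\label{eq:povm}
\int|v_\psi\rangle\langle v_\psi|\,d\mu(\psi)=\int|v_\phi\rangle\langle v_\phi|\,d\nu(\phi)=I .
\end{equation}

\emph{The auxiliary state.} By the interlacing of zeros, $Q_m(z)>0$ for $m<n$. The Christoffel--Darboux formula~\cite{Szego}, evaluated at the zero $z$ of $Q_n$, then gives
\[
\frac{Q_n(x)}{x-z}=\sum_{m<n}c_mQ_m(x),\qquad c_m>0 .
\]
Set $C=(1-z)/Q_n(1)>0$ and $\omega=C\sum_{m<n}c_mR_m\succeq0$. By Eq.~\eqref{eq:kernel},
\begin{equation}\label{eq:quasi}
\langle v_\psi|\omega|v_\psi\rangle=1,\qquad
\langle v_\phi|\omega|v_\psi\rangle\langle v_\psi|v_\phi\rangle=C\,\frac{F^bQ_n(F)^2}{F-z}.
\end{equation}
The first identity and Eq.~\eqref{eq:povm} give $\Tr\omega=1$, so $\omega$ is a state. The right-hand side of the second identity is a polynomial in $F$ that is nonpositive on $[0,z]$.

\emph{The variance inequality.} Define
\[
X=\int_A|v_\psi\rangle\langle v_\psi|\,d\mu(\psi),\qquad Y=\int_B|v_\phi\rangle\langle v_\phi|\,d\nu(\phi).
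\]
Both operators lie between $0$ and $I$, so $X^2\preceq X$ and $Y^2\preceq Y$. Equation~\eqref{eq:quasi} gives $\Tr\omega X=\mu(A)$, $\Tr\omega Y=\nu(B)$ and $\Tr\omega XY\le0$. With $S=\mu(A)+\nu(B)$, we obtain
\[
S^2=\big[\Tr\omega(X+Y)\big]^2\le\Tr\omega(X+Y)^2
=\Tr\omega X^2+\Tr\omega Y^2+2\operatorname{Re}\Tr\omega XY\le S .
\]
Hence $S\le1$.
\end{proof}

Now take two uniform designs of size $N$, and join a state of $\cE_0$ to a state of $\cE_1$ when their fidelity exceeds $z$. For $A\subset\cE_0$, let $B\subset\cE_1$ be the set of states with no neighbor in $A$. Lemma~\ref{lem:hall} gives $|A|\le N-|B|$, which is the number of neighbors of $A$. Hall's theorem provides a perfect matching, so $F_\infty>z$.

\subsection{Sharpness}

We construct two designs that each consist of a small cluster and a distant remainder, with different numbers of states in the cluster.

\paragraph{\textbf{A quadrature rule.}}
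Fix a state $e$. Let $O_x=\{\psi:F(\psi,e)=x\}$, and let $\sigma_x$ be the probability measure on $O_x$ that is invariant under the stabilizer of $e$. Averaging over that stabilizer turns each entry of $(|\psi\rangle\langle\psi|)^{\otimes t}$ into a polynomial of degree at most $t$ in $x$. Therefore $\int\sigma_x\,d\kappa(x)$ is a $t$-design whenever $\kappa$ has the same moments as $\lambda$ in orders $0,\dots,t$.

We start from the Gauss--Radau rule for $\lambda$ if $b=0$, and from the Gauss--Lobatto rule if $b=1$~\cite{Gautschi}. Its nodes are $1$, the zeros $z_1<\dots<z_n$ of $Q_n$, and also $0$ if $b=1$. (For $t=1$, take $Q_0=1$.) It has positive weights and is exact through degree $t$. Every node other than $1$ is at most $z$.

\paragraph{\textbf{Changing the weight of the cluster.}}
Fix $\varepsilon>0$ with $z+\varepsilon<1-\varepsilon$, and let $\lambda'$ be the restriction of $\lambda$ to $[0,z+\varepsilon]$. For small parameters $u,\tau$, we seek a measure
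\[
\kappa=w\,\delta_{1-u}+\sum_{j=1}^nw_j\delta_{x_j}+b\,w_0\delta_0+\tau\lambda'
\]
with the required $t+1$ moments. The unknowns are $w$, the pairs $(w_j,x_j)$, and $w_0$ if $b=1$. There are $1+2n+b=t+1$ of them, and the quadrature rule is a solution at $u=\tau=0$.

The Jacobian at this solution is invertible. Indeed, a left null vector is a polynomial of degree at most $t$ with a zero at $1$, a double zero at each $z_j$, and a zero at $0$ if $b=1$. It has $t+1$ zeros and so vanishes identically. The implicit function theorem gives a smooth solution near $u=\tau=0$, with positive weights and $0<x_j<z+\varepsilon$.

Apply the moment identity to $q(x)=x^bQ_n(x)^2$, which has degree $t$, and differentiate in $\tau$ at $u=\tau=0$. The terms involving $w_j,x_j,w_0$ vanish, leaving
\[
q(1)\,\partial_\tau w=-\int q\,d\lambda'<0 .
\]
Fix a sufficiently small $u\in(0,\varepsilon)$. Then $w$ is continuous and strictly decreasing for small $\tau>0$, so it takes two rational values $w^{(0)}>w^{(1)}$. We obtain two $t$-designs
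\[
\mu_h=w^{(h)}\sigma_{1-u}+(1-w^{(h)})\nu_h ,\qquad h=0,1 .
\]
Because $\tau>0$, each probability measure $\nu_h$ has support exactly $Z=\{\psi:F(\psi,e)\le z+\varepsilon\}$.

\paragraph{\textbf{Passing to finite uniform designs.}}
We use the theorem of Seymour and Zaslavsky~\cite{SZ}. Let a path-connected space carry a probability measure that is positive on nonempty open sets, and let $f$ be a nonconstant, continuous, integrable map from it into $\mathbb R^m$. Then, for every sufficiently large $L$, there is a set of $L$ distinct points over which the average of $f$ equals its integral.

The sets $O_{1-u}$ and $Z$ are disjoint, compact and path connected. Apply the theorem to $(O_{1-u},\sigma_{1-u})$ and to $(Z,\nu_h)$, with $f(\psi)=(|\psi\rangle\langle\psi|)^{\otimes t}$. Take $N$ large, with both $w^{(h)}N$ integers. This gives uniform $t$-designs $\cE_h$ of $N$ distinct states, with $w^{(h)}N$ states in $O_{1-u}$ and the rest in $Z$.

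Since $w^{(0)}>w^{(1)}$, every perfect matching joins some $\psi\in O_{1-u}$ to some $\phi\in Z$. Splitting both vectors along $e$ and its orthogonal complement gives $|\langle\psi|\phi\rangle|\le\sqrt{z+\varepsilon}+\sqrt u$. Hence
\[
F_\infty\le\big(\sqrt{z+\varepsilon}+\sqrt\varepsilon\big)^2 .
\]
Letting $\varepsilon\to0$ shows that $\inf F_\infty=z$. Together with Theorem~\ref{thm:access}, this proves Theorem~\ref{thm:design}. \hfill$\square$

\subsection{Consequences}

\paragraph{\textbf{Comparison with random access.}}
Reference~\cite{YZ} shows that $x_{\max}$ is the supremum of $\int xp\,d\lambda/\int p\,d\lambda$ over nonzero polynomials $p\ge0$ on $[0,1]$ of degree at most $t-1$. For $t\ge2$, take $p=x^bQ_n(x)^2/(x-z)^2$. It is positive at the quadrature nodes $z$ and $1$ and vanishes at the others. The ratio therefore exceeds $z$, so $x_{\max}>z$. For $t=1$, we have $x_{\max}=1/d>0=z$.

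\paragraph{\textbf{Proof of Corollary~\ref{cor:sphere}.}}
Take $n=\lfloor t/2\rfloor$ and $b=0$. Let $\mathcal V_m$ be the polynomials of degree at most $m$ on $S^D$, and replace the fidelity by the inner product $x$, whose uniform law is proportional to $(1-x^2)^{D/2-1}dx$. The argument for Eq.~\eqref{eq:kernel} shows that the reproducing kernel $Q_m$ is a positive multiple of $P^{(D/2,D/2-1)}_m$. The rest of the proof of Lemma~\ref{lem:hall} is unchanged.

It follows that $\mu(A)\le\nu(A')$ for every closed set $A$, where $A'$ is its closed neighborhood of radius $\arccos\zeta$. By Strassen's theorem~\cite{Strassen}, this condition yields a coupling supported on pairs at distance at most $\arccos\zeta$. The asymptotic form follows from $n\arccos\zeta\to j_{D/2,1}$~\cite{Szego}.

For even $t$, the sharpness construction applies with the Gauss--Radau rule on $[-1,1]$. The cluster is a small $(D-1)$-sphere around $e$ and $Z$ is a cap. Both are path connected for $D\ge2$, and their distance tends to $\arccos\zeta$ as $\varepsilon\to0$. \hfill$\square$

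\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

\subsection{One qubit is sufficient}

\begin{lemma}\label{lem:exclude}
For any three distinct assignments $\theta^0,\theta^1,\theta^2$, a tester with one qubit of memory can, within a fixed number of queries, name one of them that is certainly not the true assignment.
\end{lemma}

\begin{proof}
If $\theta^j_\ell\perp\theta^0_\ell$ for some $j$ and $\ell$, one projective measurement excludes $\theta^0$ or $\theta^j$. Otherwise rescale the vectors so that
\[
\theta^j_\ell=\theta^0_\ell+a^j_\ell,\qquad a^j_\ell\perp\theta^0_\ell,\qquad\|\theta^0_\ell\|=1 .
\]
The vectors $a^j=\bigoplus_\ell a^j_\ell$ are nonzero for $j=1,2$. Choose a unit vector $u=\bigoplus_\ell u_\ell$, with $u_\ell\perp\theta^0_\ell$, that is orthogonal to neither of them.

Prepare the memory in $|0\rangle$ and pass $R$ times through the labels with $u_\ell\ne0$. Let $S_m$ be the sum of $\|u_\ell\|^2$ over the first $m$ queries. At query $m$, with label $\ell$, apply a two-outcome instrument from memory and sample to memory, whose success operator is
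\[
K_m=|0\rangle\langle0,\theta^0_\ell|+\frac{1}{\sqrt{S_m}}|1\rangle\Big(\sqrt{S_{m-1}}\,\langle1,\theta^0_\ell|+\langle0,u_\ell|\Big).
\]
Its two rows are orthonormal, so it is a valid Kraus operator. Under $\theta^0$ the memory stays in $|0\rangle$ and success is certain. Any failure therefore excludes $\theta^0$.

Under $\theta^j$, success changes the unnormalized memory state $|0\rangle+\beta|1\rangle$ by
\[
\beta\mapsto\frac{\sqrt{S_{m-1}}\,\beta+\langle u_\ell|a^j_\ell\rangle}{\sqrt{S_m}} .
\]
After $R$ successful passes, the amplitude is $\beta_j=\sqrt R\,\langle u|a^j\rangle$.

Finally, query a label $\ell$ at which $\theta^1_\ell$ and $\theta^2_\ell$ are linearly independent. There is a vector $w$ of norm $O(R^{-1/2})$ with $\beta_j\langle w|\theta^j_\ell\rangle=(-1)^j$ for $j=1,2$. Choose $R$ so that $\|w\|\le1$, and use the success operator $|0\rangle\langle0,\theta^0_\ell|+|1\rangle\langle1,w|$. Failure again excludes $\theta^0$. On success, the memory is proportional to $|0\rangle+(-1)^j|1\rangle$ under $\theta^j$. These two states are orthogonal, so measuring the memory excludes $\theta^1$ or $\theta^2$.
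\end{proof}

Apply Lemma~\ref{lem:exclude} repeatedly until two assignments remain. This takes at most $M_1$ queries, with $M_1$ independent of $M$, and the true assignment survives. If both belong to one hypothesis, the test is finished.

Otherwise call them $\theta\in\Theta_0$ and $\theta'\in\Theta_1$, and spend the remaining queries on a label with fidelity at most $F_\infty$. Measure the projector onto $\theta_\ell$ on each copy, and answer $H_0$ exactly when every measurement succeeds. The error is at most $F_\infty^{M-M_1}$. \hfill$\square$

\subsection{Quantum memory is necessary}

Write $N=2r+1$ and $w=(r+1)/N$. Fix qubit states $\phi,\chi$ with fidelity $e^{-c}$, where $0<c<\infty$. Choose distinct states $\phi_1,\dots,\phi_{r+1}$ within a small trace distance $\delta$ of $\phi$, and $\chi_1,\dots,\chi_{r+1}$ likewise near $\chi$. Let
\[
\cE_0=\{\phi_1,\dots,\phi_{r+1},\chi_1,\dots,\chi_r\},\qquad
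\cE_1=\{\phi_1,\dots,\phi_r,\chi_1,\dots,\chi_{r+1}\}.
\]
Every matching joins some $\phi_i$ to some $\chi_j$, so $E_{\rm ad}\to c$ as $\delta\to0$.

For a single-copy measurement $\{\Lambda_y\}$, put $\alpha_y=\min_i\langle\phi_i|\Lambda_y|\phi_i\rangle$ and $\beta_y=\min_i\langle\chi_i|\Lambda_y|\chi_i\rangle$. For continuous outcomes, use densities and integrals throughout. Let $p$ and $q$ be the outcome distributions on $\phi$ and $\chi$. Then
\[
\|\sqrt\alpha-\sqrt p\|_2^2\le\|\alpha-p\|_1\le2(r+1)\delta ,
\]
and the same holds for $\beta$ and $q$. Since $\sum_y\sqrt{p_yq_y}\ge|\langle\phi|\chi\rangle|$, every measurement satisfies
\begin{equation}\label{eq:gamma}
\sum_y\sqrt{\alpha_y\beta_y}\ge\gamma:=e^{-c/2}-2\sqrt{2(r+1)\delta},
\end{equation}
where $\gamma>0$ for small $\delta$.

Consider a tester without quantum memory, and condition on its private randomness. A transcript $\mathbf y=(y_1,\dots,y_M)$ determines all its labels and measurements. Define $A(\mathbf y)=\prod_m\alpha_{y_m}$ and $B(\mathbf y)=\prod_m\beta_{y_m}$. Summing from the last outcome backwards and using Eq.~\eqref{eq:gamma},
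\[
\sum_{\mathbf y}A\le1,\qquad\sum_{\mathbf y}B\le1,\qquad\sum_{\mathbf y}\sqrt{AB}\ge\gamma^M .
\]

The probability $P_h(\mathbf y)$ of a transcript is an arithmetic mean over $\Theta_h$, and so is at least the corresponding geometric mean. Each label carries some $\phi_i$ in a fraction $w$ of $\Theta_0$ and in a fraction $1-w$ of $\Theta_1$. Thus $P_0\ge A^wB^{1-w}$ and $P_1\ge A^{1-w}B^w$.

Put $L=\min(A,B)$ and $U=\max(A,B)$. As $w>1/2$, we have $\min(P_0,P_1)\ge L^wU^{1-w}$. H\"older's inequality gives
\[
\gamma^M\le\sum_{\mathbf y}\sqrt{LU}\le\Big(\sum_{\mathbf y}L^wU^{1-w}\Big)^{\frac1{2w}}\Big(\sum_{\mathbf y}U\Big)^{1-\frac1{2w}} .
\]
Since $\sum_{\mathbf y}U\le2$, the Bayes error is at least $\tfrac12\min(\eta_0,\eta_1)\gamma^{2wM}$. The exponent is therefore at most $-2w\log\gamma$, which tends to $wc$ as $\delta\to0$. Because $w=(N+1)/(2N)$ and $E_{\rm ad}\to c$, this proves part (ii). \hfill$\square$

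\end{document}
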